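\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\da}{\delta^*_{\mathrm{a}}}

\begin{document}
\title{A Short Proof of the Achievable Resolution Bound for the Noisy Adaptive 20 Questions Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the search for a target in the $d$-dimensional unit cube by a randomized adaptive query procedure, when the noise depends on the size of the query. Zhou and Hero (ISIT 2021) showed that $l$ queries on average, with a fixed excess-resolution probability $\varepsilon\in(0,1)$, achieve a resolution $\delta$ with $-\log\delta\geq\frac{lC_f}{d(1-\varepsilon)}+O(\log l)$, where $C_f$ is the capacity of the measurement-dependent channel. We give a short, self-contained proof. All our queries have exactly the same size, so the likelihood ratios that one response assigns to the candidate locations have a constant sum. This identity replaces the change-of-measure argument, removes the continuity assumptions on the channel, and gives an explicit remainder. The proof also covers the vanishing probability $\varepsilon=1/l$. When $\varepsilon$ is exactly zero and $C_f>0$, we show that the bound holds if and only if, at some query size in $(0,1)$, a response can rule out one of the two answers.
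\end{abstract}

\section{Introduction}
In the noisy 20 questions problem (cf.~\cite{renyi,ulam,jedynak,monograph}), a player tries to locate a target $\bS\in[0,1]^d$ by asking an oracle whether $\bS$ belongs to various sets. The answers reach the player through a noisy channel. The basic question is how fine a resolution can be reached with a given number of queries.

A query procedure is non-adaptive if its queries and their number are fixed beforehand, and adaptive if they may depend on the responses. The noise is called measurement-dependent if its law varies with the size of the query. Kaspi, Shayevitz and Javidi~\cite{kaspi} studied search rates under such noise. Procedures based on sorted posterior matching were analyzed in~\cite{lalitha,chiu}.

Let $\da(l,d,\varepsilon)$ be the best resolution achievable with $l$ queries on average and excess-resolution probability $\varepsilon$. The main theorem of Zhou and Hero~\cite[Theorem 2]{zh} states that, under continuity assumptions on the channel,
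\begin{align}
-\log\da(l,d,\varepsilon)\geq\frac{lC_f}{d(1-\varepsilon)}+O(\log l).\label{eq:main}
\end{align}
For the details of the proof they refer to~\cite{zhlong}. Their procedure is built on the variable-length feedback code of Polyanskiy, Poor and Verd\'u~\cite{ppv}, and it places each cell of a partition in the query independently. The size of the query then fluctuates, and the channel with it, so a change of measure is used to return to a fixed channel. Independent codewords also underlie the first stage of the recent procedure of Sun and Zhou~\cite{sun}.

In this paper, we prove \eqref{eq:main} for all $d$ and all $\varepsilon\in(0,1)$ without a change of measure and without continuity assumptions. We keep the threshold decoder and the termination strategy of~\cite{ppv,zh}, but we use random queries of a fixed size, as Lalitha, Ronquillo and Javidi~\cite{lalitha} did for Gaussian noise. The codewords are then dependent, and our main observation is that this dependence is helpful. The likelihood ratios that one response assigns to the $N$ cells sum to exactly $N$. The ratio of the true cell has mean at least one, so by symmetry every other ratio has mean at most one. The error analysis needs nothing more.

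The statement in~\cite{zh} also includes $\varepsilon=0$, which the discussion there reads as a vanishing probability. Our proof covers that reading. If $\varepsilon=0$ is taken literally, \eqref{eq:main} is false for some channels. We identify them in Section~\ref{sec:zero} and prove \eqref{eq:main} for all the others.

\section{Problem Formulation}
\subsection*{Notation}
We write $[N]:=\{1,\ldots,N\}$, $|\calA|$ for the size (Lebesgue measure) of a set $\calA$, and $\langle x\rangle$ for the fractional part of $x$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the relative entropy.

\subsection{Noisy 20 Questions Problem}
The target $\bS\in[0,1]^d$ has an arbitrary probability density function (pdf). At time $t=1,2,\ldots$, the player chooses a measurable query $\calA_t\subseteq[0,1]^d$. The answer $X_t$ is $1$ if $\bS\in\calA_t$ and $0$ otherwise. The player sees only a noisy response $Y_t$ in a finite alphabet $\calY$.

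\subsection{The Measurement-Dependent Channel}
A function $f$ maps each size $r\in[0,1]$ to a channel state, and hence to a channel $P_{Y|X}^{f(r)}$ from $\{0,1\}$ to $\calY$. Given the target, the player's random choices and the earlier responses, $Y_t$ has law $P_{Y|X}^{f(|\calA_t|)}(\cdot|X_t)$.

Let $C(q)$ be the mutual information across $P_{Y|X}^{f(q)}$ when the input is Bernoulli with parameter $q$. As in~\cite{zh}, the capacity is
\begin{align}
C_f:=\max_{q\in[0,1]}C(q).
\end{align}
If $C_f>0$, every maximizer lies in $(0,1)$. It is assumed in~\cite{zh} that $f$ is Lipschitz and that the logarithms of the transition probabilities satisfy a Lipschitz-type condition in the state. We use neither assumption.

\subsection{Adaptive Query Procedures}
The procedures in~\cite{zh} draw their queries at random and may stop before the first query. We make both features explicit.

\begin{definition}
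An adaptive query procedure has a random seed independent of $\bS$. From the seed and the responses so far, it either chooses the next query or stops and outputs $\hat{\bS}\in[0,1]^d$. Let $\tau\geq0$ be the number of queries posed. It is an $(l,d,\delta,\varepsilon)$-adaptive query procedure if, for every pdf of $\bS$,
\begin{align}
\E[\tau]\leq l,\qquad\Pr\{\|\hat{\bS}-\bS\|_\infty>\delta\}\leq\varepsilon.
\end{align}
\end{definition}
The infimum of all $\delta$ for which such a procedure exists is $\da(l,d,\varepsilon)$. Guessing the center of the cube gives $\da\leq\frac12$, so \eqref{eq:main} is trivial when $C_f=0$.

\section{Main Results}
\subsection{Preliminaries}
Fix $q\in(0,1)$ and put $b:=-\log\min\{q,1-q\}$. For $v\in[0,1]$, let
\begin{align}
Q_v(y):=vP_{Y|X}^{f(q)}(y|1)+(1-v)P_{Y|X}^{f(q)}(y|0).
\end{align}
This is the law of the response to a query of size $q$ that contains the target with probability $v$. Outputs with $Q_q(y)=0$ never occur for such queries, and we ignore them. With $D_v:=D(Q_v\|Q_q)$, we have $C(q)=qD_1+(1-q)D_0$. Since $Q_v\leq Q_0+Q_1\leq e^bQ_q$,
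\begin{align}
\log\frac{Q_v(y)}{Q_q(y)}\leq b,\qquad0\leq D_v\leq b.\label{eq:b}
\end{align}

We use two textbook facts about an i.i.d.\ sequence $\xi_1,\xi_2,\ldots$ and a real function $h$.
\begin{itemize}
\item \emph{Wald's identity}~\cite{wald}. If $h(\xi_1)$ is integrable and $T$ is a bounded stopping time of the sequence, then $\E[\sum_{t\leq T}h(\xi_t)]=\E[T]\,\E[h(\xi_1)]$.
\item \emph{Ville's inequality}~\cite{ville}. If $h\geq0$ and $\E[h(\xi_1)]\leq1$, then $\Pr\{\exists\,n:\prod_{t\leq n}h(\xi_t)\geq a\}\leq1/a$ for every $a>0$.
\end{itemize}

Given a positive integer $M$, partition $[0,1]^d$ into $N:=M^d$ cubes $\calS_1,\ldots,\calS_N$ of side $1/M$, called cells. Write $qN=k+\theta$ with $k$ an integer and $\theta\in[0,1)$, and let
\begin{align}
\mathbf{v}:=(\underbrace{1,\ldots,1}_{k},\,\theta,\,\underbrace{0,\ldots,0}_{N-k-1}).
\end{align}
The entries of $\mathbf{v}$ sum to $qN$.

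\subsection{Main Results and Discussions}
To form a query, Algorithm~\ref{alg} deals the entries of $\mathbf{v}$ to the cells at random and takes the corresponding fraction of each cell. Thus a query consists of $k$ whole cells and a randomly shifted fraction $\theta$ of one more.

\begin{algorithm}[t]
\caption{Adaptive query procedure with fixed query size}
\label{alg}
\begin{algorithmic}
\REQUIRE A positive integer $M$, $q\in(0,1)$ and $\lambda>0$
\STATE Set $t\leftarrow0$ and $L_0(m):=1$ for all $m\in[N]$.
\REPEAT
\STATE $t\leftarrow t+1$.
\STATE Independently draw a uniformly random rearrangement $V_t=(V_t(1),\ldots,V_t(N))$ of $\mathbf{v}$ and a uniform $U_t\in[0,1)$.
\STATE Obtain the response $Y_t$ to the query
\[
\calA_t:=\bigcup_{m\in[N]}\{\bs\in\calS_m:\langle Ms_1+U_t\rangle<V_t(m)\}.
\]
\STATE For all $m\in[N]$, set
\begin{align*}
Z_t(m)&:=Q_{V_t(m)}(Y_t)/Q_q(Y_t),\\
L_t(m)&:=L_{t-1}(m)Z_t(m).
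\end{align*}
\UNTIL{$L_t(m)\geq e^\lambda$ for some $m\in[N]$}
\STATE Set $\tau:=t$, let $\hat m$ be the least such $m$, and output the center of $\calS_{\hat m}$.
\end{algorithmic}
\end{algorithm}

We begin with a non-asymptotic bound.

\begin{theorem}\label{thm:fbl}
Suppose that $C(q)>b/N$. For every target location $\bs\in[0,1]^d$, Algorithm~\ref{alg} satisfies
\begin{align}
\E[\tau]&\leq\frac{\lambda+b}{C(q)-b/N},\label{eq:time}\\
\Pr\{\bs\notin\calS_{\hat m}\}&\leq(N-1)e^{-\lambda}.\label{eq:error}
\end{align}
When $\bs\in\calS_{\hat m}$, the output satisfies $\|\hat{\bS}-\bs\|_\infty\leq\frac1{2M}$.
\end{theorem}

\begin{proof}
The last claim is clear. Note that $N\geq2$, since $C(q)\leq b$. Let $\calS_w$ be the cell containing $\bs$, and imagine that the queries continue after time $\tau$.

The query $\calA_t$ contains a fraction $V_t(m)$ of cell $m$, so $|\calA_t|=q$. Since $\langle Ms_1+U_t\rangle$ is uniform, given $V_t$ the query contains $\bs$ with probability $V_t(w)$. Hence the pairs $(V_t,Y_t)$ are i.i.d., and given $V_t$ the response $Y_t$ has law $Q_{V_t(w)}$.

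\emph{The true cell.} As $V_1(w)$ is a uniformly chosen entry of $\mathbf{v}$,
\begin{align}
\mu&:=\E[\log Z_1(w)]=\frac{kD_1+D_\theta+(N-k-1)D_0}{N}\nonumber\\
&=C(q)-\frac{\theta D_1+(1-\theta)D_0-D_\theta}{N}\geq C(q)-\frac bN,\label{eq:drift}
\end{align}
where the inequality follows from \eqref{eq:b}. In particular, $\mu>0$. The random walk $\log L_t(w)$ stays below $\lambda$ before time $\tau$, and its steps are at most $b$. By Wald's identity,
\[
\mu\,\E[\min\{\tau,n\}]=\E[\log L_{\min\{\tau,n\}}(w)]\leq\lambda+b.
\]
Letting $n\to\infty$ gives \eqref{eq:time}.

\emph{The other cells.} The law $Q_v$ is affine in $v$, and the entries of $V_1$ average to $q$. Therefore, for every outcome,
\begin{align}
\sum_{m\in[N]}Z_1(m)=N.\label{eq:sum}
\end{align}
The $N-1$ terms with $m\neq w$ have the same law, because the rearrangement is uniform and $Y_1$ depends on it only through $V_1(w)$. Also $\E[Z_1(w)]\geq1+\mu>1$, because $z\geq1+\log z$. Thus, for $m\neq w$,
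\begin{align}
\E[Z_1(m)]=\frac{N-\E[Z_1(w)]}{N-1}\leq1.\label{eq:mean}
\end{align}
By Ville's inequality, the probability that $L_t(m)$ ever reaches $e^\lambda$ is at most $e^{-\lambda}$. Summing over $m\neq w$ gives \eqref{eq:error}.
\end{proof}

To obtain \eqref{eq:main}, we choose the parameters and apply the termination strategy of~\cite{ppv,zh}, in which a coin decides whether the algorithm is run at all.

\begin{theorem}\label{thm:second}
Suppose that $C_f>0$ and let $q$ attain it. Given $d$, let $l_0\geq2$ be such that $e^{xC_f-2b}\geq2^dx^2$ for all $x\geq l_0$. Then, for all $l\geq l_0$ and $\varepsilon\in[1/l,1)$,
\begin{align}
-d\log\da(l,d,\varepsilon)\geq\frac{(l-1)C_f}{1-\varepsilon}-\log l-2b.\label{eq:explicit}
\end{align}
In particular, \eqref{eq:main} holds as $l\to\infty$ for every fixed $d$ and $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Put
\[
l':=\frac{l-1}{1-\varepsilon},\quad\lambda:=l'C_f-2b,\quad R:=\Big(\frac{e^\lambda}{l}\Big)^{1/d},
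\]
and $M:=\lfloor R\rfloor$. Since $l'\geq l\geq l_0$, we have $R^d\geq2^dl'$. Hence $\lambda>0$, $M\geq R/2$ and $l'\leq N\leq e^\lambda/l$. It follows that
\[
C_f-b/N\geq C_f-b/l'=(\lambda+b)/l'>0.
\]
By Theorem~\ref{thm:fbl}, for every target, Algorithm~\ref{alg} poses at most $l'$ queries on average and selects a wrong cell with probability at most $1/l$.

Run it with probability $l/l'$, and otherwise output the center of the cube at once. The mean number of queries is at most $l$. The true cell is selected with probability at least $(l/l')(1-1/l)=1-\varepsilon$. Averaging over any pdf gives $\da(l,d,\varepsilon)\leq\frac1{2M}\leq\frac1R$, which is \eqref{eq:explicit}.
\end{proof}

Three remarks are in order. Firstly, at $\varepsilon=1/l$ no termination occurs, and \eqref{eq:explicit} becomes
\begin{align}
-d\log\da(l,d,1/l)\geq lC_f-\log l-2b.\label{eq:vanish}
\end{align}
This is the case of a vanishing excess-resolution probability.

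Secondly, \eqref{eq:main} concerns the optimal procedure, so we were free to change the design of the queries. Theorem~\ref{thm:fbl} takes the place of~\cite[Theorem 1]{zh}, which we do not use. For a target in cell $1$, that result bounds the mean number of queries by $\E[\tau_1]$ and the error probability by $(N-1)\Pr\{\tau_2\leq\tau_1\}$, where $\tau_m$ is the time at which cell $m$ first reaches the threshold. It holds for both designs, since $\tau=\min_m\tau_m$, an error requires $\tau_m\leq\tau_1$ for some $m\neq1$, and the cells are treated symmetrically. The work lies in estimating those two quantities.

Thirdly, we make no claim of optimality. Sorted posterior matching with termination has a larger first-order term for some channels~\cite{zh}. In the related problem of feedback coding over a fixed channel, better coefficients of the logarithmic term are known~\cite{yavastan,yavas}.

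\subsection{Comparisons with Earlier Proofs}
The analysis in~\cite{ppv} relies on a fixed channel and on the independence of each wrong codeword from the responses. With the queries of~\cite{zh,zhlong}, both properties fail in general, because every codeword affects the size of the query. The change of measure restores them. Its cost is displayed in the fixed-length bound~\cite[Theorem 1]{zhlong}. For $n$ queries and a tolerance $\eta$ on their sizes, a concentration inequality contributes an additive term $4ne^{-2N\eta^2}$, and the continuity assumption contributes a factor $e^{n\eta c(q)}$ with a channel constant $c(q)$. Both grow with $n$, whereas the length of a sequential procedure is random.

The proof above has no typical set, no tolerance to tune and no comparison between channels. These steps are replaced by \eqref{eq:sum} and \eqref{eq:mean}, at the price of the term $b/N$ in \eqref{eq:drift}. It also invokes no coding theorem.

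Queries of a fixed size are not new. Zhou and Hero remark after~\cite[Theorem 1]{zhlong} that such queries might remove the additive term above. The closest procedure is the first stage in~\cite[Section IV-B]{lalitha}, which queries a uniformly random set of cells of fixed cardinality under Gaussian noise. That work takes $qN$ to be an integer, stops on a posterior threshold, and obtains a bound with a slack in the rate. In Algorithm~\ref{alg}, the fractional cell makes the size exactly $q$ even when $q$ is irrational, which is why continuity is not needed. The random shift is a standard dither (cf.~\cite{kaspi}).

\subsection{Zero Excess-Resolution Probability}\label{sec:zero}
It remains to treat $\varepsilon=0$ literally. Nothing above depends on this subsection. Say that the channel has a \emph{disprover} if there are $r\in(0,1)$, $x_0\in\{0,1\}$ and $y_0\in\calY$ with
\begin{align}
\gamma:=P_{Y|X}^{f(r)}(y_0|x_0)>0=P_{Y|X}^{f(r)}(y_0|1-x_0).
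\end{align}
The next result is the analogue for search of Burnashev's dichotomy for zero-error feedback codes~\cite{burnashev} (see also~\cite{asadi}). Its second part uses the confirm-or-repeat idea of~\cite{yi}.

\begin{theorem}\label{thm:zero}
Suppose that $C_f>0$.
\begin{enumerate}
\item If there is no disprover, then $\da(l,d,0)=\frac12$ for every $l$, so \eqref{eq:main} fails at $\varepsilon=0$.
\item If there is a disprover, then \eqref{eq:main} holds at $\varepsilon=0$.
\end{enumerate}
\end{theorem}

The first case includes every binary symmetric channel whose crossover probability stays in $(0,\frac12)$, whether or not it depends on the query.

\begin{proof}
1) Suppose that an $(l,d,\delta,0)$-adaptive query procedure exists with $\delta<\frac12$. Apply it to the uniform pdfs on the slabs $\{s_1<\frac12-\delta\}$ and $\{s_1>\frac12+\delta\}$. By Fubini's theorem, we can fix the seed so that, for almost every target in either slab, the procedure almost surely stops within distance $\delta$ of the target.

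Only countably many queries are now possible. We can therefore pick two such targets, one in each slab, that lie in none of the queries of size $0$ and in all those of size $1$. For every other query, both answers allow the same responses. So the same finite response strings have positive probability under both targets. One of these strings stops the procedure, and its estimate is within $\delta$ of both targets. This is impossible, as they are more than $2\delta$ apart.

2) Let $\rho:=r$ if $x_0=1$ and $\rho:=1-r$ otherwise. To \emph{test} a set $\calB$ of size $\rho$, query $\calB$ if $x_0=1$ and its complement otherwise. The query has size $r$. The response $y_0$ has probability $\gamma$ if the target is in $\calB$, and probability zero if not.

Put $J:=\lceil1/(1-\rho)\rceil$. If $N\geq1/\rho$, the complement of a cell has size at least $1-\rho$, so it is a union of $J$ possibly overlapping sets of size $1-\rho$. Each cell is then an intersection of $J$ sets of size $\rho$.

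For large $n$, run Algorithm~\ref{alg} with the parameters from the proof of Theorem~\ref{thm:second} for $(l,\varepsilon)=(n,1/n)$, so that $N\geq n\geq1/\rho$. Test each of the $J$ sets of the selected cell $\lceil\gamma^{-1}\log n\rceil$ times. Accept the cell if every set produces $y_0$ at least once, and otherwise start afresh.

A wrong cell is accepted with probability zero. A set containing the target fails to produce $y_0$ with probability at most $1/n$, so an attempt is accepted with probability at least $1-(J+1)/n$. For a fixed target the attempts are i.i.d. Hence, for a constant $K$ and all large $n$, the mean number of queries is at most
\[
\frac{n+J\lceil\gamma^{-1}\log n\rceil}{1-(J+1)/n}\leq n+K\log n.
\]
Taking $n=l-K\log l$ makes this at most $l$. As in \eqref{eq:vanish}, the resolution $\delta=\frac1{2M}$ satisfies
\[
-d\log\delta\geq nC_f-\log n-2b=lC_f+O(\log l).\qedhere
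\]
\end{proof}

\section{Conclusion}
For every $\varepsilon\in(0,1)$, we derived the resolution bound of Zhou and Hero from the identity \eqref{eq:sum}, Wald's identity and Ville's inequality. The proof uses the channel at a single query size, so it does not matter how the noise varies with the size. We also determined when the bound holds with no excess-resolution probability at all. It would be interesting to know whether the same identity simplifies the analysis of searches for several targets.

\end{document}
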